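# Size of the Directional Derivative of Polyhedral Set-Valued Mappings and an Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directional derivative of $G(x)=\{z\in\mathbb R^m\mid Az\le h(x)\}$, in the sense of Tyurin (1965) and Banks & Jacobs (1970), is represented by a pair of compact convex sets. We estimate how large these sets must be. Suppose that $m\ge2$, the rows of $A$ are unit vectors, $G(x)$ is a nondegenerate polytope without redundant constraints, its feasible bases have condition number at most $\kappa$, and $\|h'(x;v)\|\le1$. For fixed $m$, the least radius of a pair has worst-case order exactly $\kappa^{(m+1)/2}$. Uniformly in $m$ and $\kappa$, it is $(1+(\kappa-1)^2)^{\Theta(m)}$ up to constant factors. The explicit pair of Xia, Wang and Zhang (2003) is valid when $\kappa\le1+1/(100\sqrt m)$, but not in general. For $m\ge3$ and $\kappa=1+11/\sqrt m$, pairs described by the matrix $A$ admit no bound at all, while unrestricted pairs of bounded radius still exist.

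*Keywords:* Set-valued mapping, directional derivative, pair of convex sets, condition number, perturbed linear programming

*2020 Mathematics Subject Classification:* 49J53, 52B11, 90C31

## 1. Introduction

Tyurin (1965) and Banks and Jacobs (1970) differentiate a convex-valued mapping in the space of pairs of convex sets. Write $\delta^*(\cdot\mid K)$ for the support function of $K$, and $\|\cdot\|$ for the Euclidean or spectral norm.

**Definition 1.1.** A pair $[K,L]$ of nonempty compact convex sets is a *directional derivative* of $G$ at $x$ in the direction $v$ if
$$\lim_{\alpha\downarrow0}\frac{\delta^*(\cdot\mid G(x+\alpha v))-\delta^*(\cdot\mid G(x))}{\alpha}=\delta^*(\cdot\mid K)-\delta^*(\cdot\mid L)$$
uniformly on the unit sphere. The *radius* of the pair is $\max\{\|z\|\mid z\in K\cup L\}$.

The infimum of the radii of equivalent pairs is the norm studied by Bartels and Pallaschke (1994).

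Let $A$ be an $n\times m$ matrix, $m\ge2$, with unit rows $a_1,\dots,a_n$, and put
$$F(b)=\{z\mid Az\le b\},\qquad G(x)=F(h(x)),\qquad b=h(x),\qquad d=h'(x;v).$$
Pecherskaya (1986) studied $F$. Xia, Wang and Zhang (2003) studied $G$ under the following assumptions.

**AM1** The derivative $d=h'(x;v)$ exists.

**AM2** $F(b)$ is nonempty and bounded, and the rows active at each vertex are linearly independent.

**AM3** Each inequality defines a facet of $F(b)$.

Their Theorem 2.9 gives the derivative as
$$[\,F([d]_++N\mathbf e),\ F([d]_-+N\mathbf e)\,],\tag{1}$$
where $[d]_\pm$ are the positive and negative parts of $d$, $\mathbf e=(1,\dots,1)^T$, and $N$ is sufficiently large. They apply it to refine a Lipschitz constant of Li (1994) for linear programs. We ask how much the large sets in (1) can be reduced, by any choice of pair.

Call $(A,b)$ *regular* if the rows are unit vectors and AM2–AM3 hold. A *feasible basis* is the set $J$ of indices active at a vertex. Define
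$$\Lambda(A,b)=\max_J\|A_J^{-1}\|,\qquad \kappa(A,b)=\max_J\|A_J\|\,\|A_J^{-1}\|,$$
with maxima over feasible bases. Then $1\le\Lambda\le\kappa$, and no vertex moves faster than $\Lambda\|d\|$.

**Definition 1.2.** $R(A,b,d)$ is the infimum of the radii of all directional derivatives. $R(m,\kappa)$ is its supremum over all $n$, all regular systems in $\mathbb R^m$ with $\kappa(A,b)\le\kappa$, and all $\|d\|\le1$.

Every such triple occurs with $h(x)=x$ on a neighbourhood of $b$ throughout which AM1–AM3 hold. For all $m\ge2$ and $\kappa\ge1$ we prove
$$(\kappa/576)^{(m+1)/2}\le R(m,\kappa)\le(4m)^{3m/2}\kappa^{(m+1)/2}\tag{2}$$
and, with absolute constants $c_0,C_0>0$,
$$c_0\big(1+(\kappa-1)^2\big)^{c_0m}\le R(m,\kappa)\le C_0\big(1+(\kappa-1)^2\big)^{C_0m}.\tag{3}$$
Thus every pair may be exponentially large even if all feasible bases have condition number below $1.01$. We also show that $\kappa-1\asymp m^{-1/2}$ is the threshold beyond which (1) can fail and pairs of the form $[F(p),F(q)]$ cease to have any bound.

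Earlier work on small pairs concerns mainly minimality under inclusion (Grzybowski (2005)), the number of linear pieces (Brandenburg, Grillo and Hertrich (2024)), or extension complexity (Black et al. (2026)). We know of no earlier estimate of the radius in terms of conditioning. The folklore construction that convexifies each break separately, see Hertrich et al. (2021), gives $(4\kappa)^m$ (Lemma 3.4). Estimate (2) nearly halves the exponent of $\kappa$, and (3) replaces $4^m$ by $\exp(O((\kappa-1)^2m))$ near $\kappa=1$.

The lower bounds use the deformed products of Klee and Minty (1972) and Amenta and Ziegler (1999), and iterated sawtooth functions as in Telgarsky (2016). For (3), the iteration has to be carried out by a map close to the identity, which is done with Hadamard matrices. A related qualitative phenomenon, for inverses of delta-convex maps on $\ell_1$, is due to Duda (2001).

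Section 2 proves (2) and Section 3 proves (3). Pairs described by $A$ are treated in Section 4, and linear programs in Section 5.

## 2. Size of the directional derivative in a fixed dimension

Let $(A,b)$ be regular. Call $I$ *active* if it is contained in a feasible basis. The cones $C_I=\operatorname{cone}\{a_i\mid i\in I\}$, with $I$ active, form the normal fan $\Sigma$ of $F(b)$. An active set $\tau$ with $m-1$ elements, or its cone, is a *wall*. Let $\nu_\tau$ be a unit normal of $C_\tau$.

For $q\in\mathbb R^n$, let $f_q$ be the function that is linear on the cones of $\Sigma$ and satisfies $f_q(a_j)=q_j$. On $C_J$ it equals $\langle\,\cdot\,,A_J^{-1}q_J\rangle$, so it is $\Lambda\|q\|$-Lipschitz. Weak duality gives
$$\delta^*(\cdot\mid F(q))\le f_q,\quad\text{with equality on }C_J\text{ if }A_J^{-1}q_J\in F(q).\tag{4}$$

**Lemma 2.1.** *Under AM1–AM3, $[K,L]$ is a directional derivative of $G$ if and only if $\delta^*(\cdot\mid K)-\delta^*(\cdot\mid L)=f_d$.*

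**Proof.** For $b'$ near $b$, all points $A_J^{-1}b'_J$ are feasible, so $\delta^*(\cdot\mid F(b'))=f_{b'}$. This is linear in $b'$, and $h(x+\alpha v)=b+\alpha d+o(\alpha)$. □

In particular, $[F(Nb+d),F(Nb)]$ is a derivative for large $N$. The unit cube with $d=e_1$ shows that $R(m,\kappa)\ge1/2$ always.

For a positive integer $k$, put $T_k(s)=\operatorname{dist}(ks,2\mathbb Z)$ on $[0,1]$. Then $T_1(s)=s$ and $T_k\circ T_l=T_{kl}$.

**Lemma 2.2.** *If $f_d(u_0+sw)=\mu_0+\mu T_k(s)$ on $[0,1]$, with $k\ge2$ and $w\ne0$, then $R(A,b,d)\ge|\mu|k^2/(4\|w\|)$.*

**Proof.** Along the segment, the two support functions of a pair of radius $r$ have monotone slopes bounded by $r\|w\|$. The slope of their difference therefore has variation at most $4r\|w\|$. That of $\mu T_k$ has variation $2|\mu|k(k-1)\ge|\mu|k^2$. □

The next lemma is the deformed product construction, stated for fans.

**Lemma 2.3.** *Let $\mathbb R^m=E_1\times\dots\times E_p$, and let $\Sigma_l$ be the normal fan of a full-dimensional simple polytope $P_l\subset E_l$. Let $\psi_l:E_l\to E_{l+1}\times\dots\times E_p$ be linear on the cones of $\Sigma_l$. Then $U(y)=y-\sum_l\psi_l(y_l)$ is a homeomorphism, and it maps $\Sigma_1\times\dots\times\Sigma_p$ onto the normal fan of a regular system.*

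**Proof.** The equation $U(y)=u$ is solved successively for $y_1(u),\dots,y_p(u)$. Since $U$ is linear on the product cones, their images form a complete simplicial fan.

Consider $g(u)=\sum_l t^l\delta^*(y_l(u)\mid P_l)$ with $t>0$. At a wall where the cone of $\Sigma_l$ changes, $y_1,\dots,y_l$ are given by the same linear maps on both sides. Hence the earlier terms of $g$ have no gradient jump there, the $l$th term is strictly convex across the wall, and the later terms have jumps $O(t^{l+1})$. For small $t$, $g$ is strictly convex across every wall. It is then the support function of a simple polytope with this normal fan. □

**Lemma 2.4.** $R(m,\kappa)\ge(\kappa/576)^{(m+1)/2}$.

**Proof.** For $\kappa<192$, use $R\ge1/2$. Otherwise choose an even integer $k\ge2$ with $\kappa/192\le k\le\kappa/96$.

Take the planar fan generated by $(j/k,1)$, $0\le j\le k$, and by $(-1,0),(0,-1),(1,0)$. It is the normal fan of a polygon. A matrix $B$ formed by two consecutive generators has $\|B\|\le2$ and $|\det B|\ge1/k$, so $\|B^{-1}\|\le2k$.

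Let $\psi$ be linear on these cones, equal to $1/k$ at $(j/k,1)$ for odd $j$, and zero at the other generators. Its gradients have norm at most $\sqrt2$, and $\psi(s,1)=T_k(s)/k$ on $[0,1]$.

Apply Lemma 2.3 to $p=\lfloor m/2\rfloor$ copies of this fan, with $U$ given by
$$u_1=y_1,\qquad u_{l+1}=y_{l+1}-\big(\tfrac13\psi(y_l),0\big)\quad(l<p).$$
If $m$ is odd, add a one-dimensional factor with $u_{p+1}=y_{p+1}-k\psi(y_p)$.

For even $m$, the generators of a maximal cone are the columns of $M=(\mathrm{Id}-Z)\operatorname{diag}(B_1,\dots,B_p)$, where $\|Z\|\le\sqrt2/3<1/2$. Thus $\|M\|\le3$ and $\|M^{-1}\|\le4k$. For odd $m$ the matrix is
$$\begin{pmatrix}M&0\\0&1\end{pmatrix}\begin{pmatrix}\mathrm{Id}&0\\-\beta^T&\pm1\end{pmatrix},\qquad\|\beta\|\le1,$$
whose condition number is at most $48k$. All columns have norms in $[1,2]$. After normalization, $\kappa(A,b)\le96k\le\kappa$.

Put $f(u)=\sqrt k\,\psi(y_p(u))$ for even $m$, and $f(u)=\max\{0,y_{p+1}(u)\}$ for odd $m$. Then $f=f_d$ with $\|d\|\le1$. Indeed, in the first case $d$ has $k/2$ nonzero entries, each at most $k^{-1/2}$, and in the second it is a coordinate vector.

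Let $t_l=(3k)^{1-l}$. Consider the segment $u_1=(s,1)$, $u_l=(0,t_l)$ for $2\le l\le p$, with $u_{p+1}=0$ if present. By induction, $y_l=t_l(T_{k^{l-1}}(s),1)$ for $l\le p$. Hence $f$ equals $t_pk^{-1/2}T_{k^p}(s)$ for even $m$ and $t_pT_{k^p}(s)$ for odd $m$. In both cases Lemma 2.2 gives
$$R(A,b,d)\ge\tfrac14\,3^{1-p}k^{(m+1)/2}\ge(k/3)^{(m+1)/2}.\qquad\square$$

We turn to the upper bound. A sublinear function $g$ *bends by $t$* at a point $u$ of a wall with unit normal $\nu$ if
$$g'(u;w)+g'(u;-w)\ge t\,|\langle\nu,w\rangle|\qquad\text{for all }w.$$

**Lemma 2.5.** *Let $f$ be continuous and linear on the cones of a complete fan, whose cones may contain lines. Suppose that a sublinear function $g$ bends, at every relative interior point of every wall, by the length of the gradient jump of $f$ there. Then $f+g$ is sublinear.*

**Proof.** A generic segment meets the walls transversally, at finitely many relative interior points. Between these points $f+g$ is convex, and at these points its slope does not decrease. Convexity on all segments follows by continuity. □

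**Lemma 2.6.** *Let $g\le\|\cdot\|$ be sublinear on a Euclidean space, let $X$ be a nonempty compact set of unit vectors, and let $0<r\le1$. There is a sublinear function $\phi$ such that*

*(i) $\|\cdot\|\le\phi\le2\|\cdot\|$;*

*(ii) $\phi(u)=1$ if $\|u\|=1$ and $\operatorname{dist}(u,X)\ge r$;*

*(iii) $\phi-rg/8$ is convex near each point of $X$.*

**Proof.** For $y\in X$ choose $z_y\in\partial g(y)$. Then $g(y)=\langle z_y,y\rangle$ and $g(u)-\langle z_y,u\rangle\le2\|u-y\|$. Put
$$\theta(u)=\frac r8g(u)+\sup_{y\in X}\Big\langle\Big(1+\frac{r^2}4\Big)y-\frac r8z_y,\ u\Big\rangle,\qquad\phi=\max\{\|\cdot\|,\theta\}.$$
For a unit vector $u$, the value corresponding to $y$ is at most $1-D^2/2+r^2/4+rD/4$, where $D=\|u-y\|$. This is always at most $2$, and it is at most $1$ when $D\ge r$. This proves (i) and (ii). On $X$ we have $\theta\ge1+r^2/4$, so $\phi=\theta$ near $X$, which proves (iii). □

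For an active set $I$, let $V_I=\operatorname{span}\{a_i\mid i\in I\}$ and $\operatorname{vol}I=\det(A_IA_I^T)^{1/2}$. The next lemma treats all walls containing $I$ at once. It is most effective for walls of small volume.

**Lemma 2.7.** *For each nonempty active set $I$ with $|I|\le m-1$, there is a sublinear function $g_I$, invariant under translation by $V_I$, with $0\le g_I\le\|\cdot\|$ and the following property. For each wall $\tau\supseteq I$, it bends by*
$$\frac{\operatorname{vol}I}{\operatorname{vol}\tau}\,(32m^2\Lambda)^{-(m-1-|I|)}$$
*at all relative interior points of $C_\tau+V_I$.*

**Proof.** We use downward induction on $|I|$. For a wall $I$, take $g_I=|\langle\nu_I,\cdot\rangle|$.

Let $|I|\le m-2$, and denote orthogonal projection onto $E=V_I^\perp$ by a bar. The cones $\bar C_J$, $J\supseteq I$, form a complete simplicial fan in $E$, the normal fan of a face of $F(b)$. Its generators are the $\bar a_j$ for which $j\notin I$ and $I\cup\{j\}$ is active. Below, $j$ ranges over these indices.

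Write $u=\sum_j\mu_j(u)\bar a_j$ in a cone containing $u\in E$. At most $m$ coefficients are nonzero. On $\bar C_J$, the function $\mu_j$ is either zero or the inner product with a column of $A_J^{-1}$. Hence it is $\Lambda$-Lipschitz. Define
$$\eta_j=\|\bar a_j\|=\frac{\operatorname{vol}(I\cup\{j\})}{\operatorname{vol}I},\qquad r_j=\frac1{2m\Lambda\eta_j},\qquad X_j=\Big\{u\in E\ \Big|\ \|u\|=1,\ \eta_j\mu_j(u)\ge\frac1m\Big\}.$$
Since $\mu_j(\bar a_j)=1$, we have $X_j\ne\emptyset$ and $\Lambda\eta_j\ge1$, so $r_j\le1$. Also $\mu_j(u)>0$ whenever $\operatorname{dist}(u,X_j)\le r_j$.

Apply Lemma 2.6 in $E$ to $g_{I\cup\{j\}}$, $X_j$ and $r_j$, obtaining $\phi_j$. Set
$$g_I(u)=\frac1{2m}\Big(m\|\bar u\|+\sum_j\big(\phi_j(\bar u)-\|\bar u\|\big)\Big).$$
Let $u_0\in E$ be a unit vector and let $P=\{j\mid\mu_j(u_0)>0\}$. By (ii), near $u_0$ in $E$,
$$2m\,g_I=(m-|P|)\,\|\cdot\|+\sum_{j\in P}\phi_j.\tag{5}$$
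Thus $0\le g_I\le\|\cdot\|$, and $g_I$ is locally convex on $E\setminus\{0\}$. It is continuous and $\dim E\ge2$, so it is convex.

Now let $u$ be a relative interior point of $C_\tau+V_I$. Then $\bar u\ne0$, and we may assume that $u=\bar u$ is a unit vector. Since $\sum_{j\in\tau\setminus I}\eta_j\mu_j(u)\ge1$, we have $u\in X_j$ for some $j\in\tau\setminus I$. By (5) and (iii), the function
$$g_I-\frac{r_j}{16m}\,g_{I\cup\{j\}}=g_I-\frac{\operatorname{vol}I}{32m^2\Lambda\operatorname{vol}(I\cup\{j\})}\,g_{I\cup\{j\}}$$
is convex near $u$. The point $u$ is also a relative interior point of $C_\tau+V_{I\cup\{j\}}$, so the induction hypothesis gives the required bend. □

**Theorem 2.8.** *Every regular system satisfies*
$$R(A,b,d)\le(4m)^{3m/2}\,\Lambda(A,b)^{(m+1)/2}\,\|d\|.$$
*Consequently (2) holds for all $m\ge2$ and $\kappa\ge1$.*

**Proof.** Let $\|d\|\le1$, and write $f_d=\sum_jd_j\lambda_j$ with $\lambda_j=f_{e_j}$. Put
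$$B=(32m^2\Lambda)^{m-2},\qquad s_j=\sum_{\tau\ni j}\operatorname{vol}\tau,\qquad Y_j=\sqrt{Bs_j},$$
$$\hat g_j=2\Lambda\Big(Y_j\,g_{\{j\}}+\sum_{\tau\ni j,\ B\operatorname{vol}\tau>Y_j}|\langle\nu_\tau,\cdot\rangle|\Big).$$
The last sum has at most $Bs_j/Y_j=Y_j$ terms, so $0\le\hat g_j\le4\Lambda Y_j\|\cdot\|$.

The cones $C_J+\mathbb Ra_j$, $J\ni j$, form a complete fan, and $\hat g_j$ bends by $2\Lambda$ on each of its walls. This follows from Lemma 2.7 when $B\operatorname{vol}\tau\le Y_j$, and from the added term otherwise.

Let $\hat\lambda_j(u)$ be the value of $\lambda_j(u+ta_j)-t$ for all large $t$. On $C_J+\mathbb Ra_j$, this is the linear extension of $\lambda_j|_{C_J}$. Its gradient jumps are at most $2\Lambda$, so $\hat\lambda_j+\hat g_j$ is sublinear by Lemma 2.5.

Moreover, $\hat\lambda_j(u)\ge0$ exactly when $u$ lies in some $C_J$ with $j\in J$. Hence $\lambda_j=\max\{0,\hat\lambda_j\}$, and
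$$\lambda_j+\hat g_j=\max\{\hat g_j,\ \hat\lambda_j+\hat g_j\}$$
is sublinear. With $g=\sum_j|d_j|\hat g_j$, both $f_{[d]_+}+g$ and $f_{[d]_-}+g$ are therefore support functions, and their difference is $f_d$. By the Cauchy–Schwarz inequality,
$$R(A,b,d)\le\Lambda+4\Lambda\Big(B\sum_js_j\Big)^{1/2}.\tag{6}$$

For a wall $\tau\subset J$, the ratio $\operatorname{vol}\tau/|\det A_J|$ is the norm of a column of $A_J^{-1}$. The simplices $\operatorname{conv}(\{0\}\cup\{a_j\mid j\in J\})$ lie in the unit ball and have disjoint interiors. It follows that
$$\sum_js_j\le m^2\Lambda\sum_J|\det A_J|\le m^2\Lambda\,m!\,2^m\le m^2\Lambda(2m)^m.$$
The second term of (6) is thus at most $(8m)^{-1}(4m)^{3m/2}\Lambda^{(m+1)/2}$, which proves the upper bound. The lower bound in (2) is Lemma 2.4. □

## 3. Size of the directional derivative for nearly orthogonal bases

For an $m\times m$ matrix $W$ with zero diagonal, define
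$$a_j^\pm=\frac{\pm e_j-We_j}{\sqrt{1+\|We_j\|^2}}.\tag{7}$$
Whenever rows are labelled in pairs $a_j^\pm$ and $\sigma\in\{\pm1\}^m$, we write $A_\sigma$ for the matrix with rows $a_j^{\sigma_j}$. Likewise $q_\sigma=(q_j^{\sigma_j})_j$. If $\omega=\|W\|\le1/\sqrt3$, the rows (7) satisfy
$$\|A_\sigma\|\,\|A_\sigma^{-1}\|\le\frac{1+\omega}{1-\omega}\sqrt{1+\omega^2}\le1+6\omega.\tag{8}$$
The last inequality follows from convexity in $\omega$ and the values at the endpoints.

If $W$ is strictly lower triangular, Lemma 2.3 applies to $U(y)=y-W|y|$, where $|y|$ is taken coordinatewise. It gives a regular system with rows (7), whose feasible bases are the $2^m$ sign choices.

**Lemma 3.1.** *For $0<\varepsilon\le1$, one has $R(m,1+\varepsilon)\ge\frac1{48}\,2^{\varepsilon^2m/8000}$. Systems with $n=2m$ suffice.*

**Proof.** Let $k$ be the least power of two with $k\ge648/\varepsilon^2$, and let $p=\lfloor m/(6k)\rfloor$. Since $p\ge\varepsilon^2m/8000-1$, it is enough to obtain the lower bound $2^p/24$. The unit cube covers $p=0$, so assume $p\ge1$.

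Let $H$ be a Hadamard matrix of order $k$, so that $H_{ij}=\pm1$ and $\|H\|=\sqrt k$. For $1\le j\le k$, put
$$(c_r)_{r=1}^6=(\tfrac12,-1,\tfrac12,\tfrac12,-1,\tfrac12),\qquad(\theta_{jr})_{r=1}^6=\tfrac1{2k}(2j-2,\ 2j-1,\ 2j,\ 2-2j,\ 1-2j,\ -2j).$$
The function
$$\chi_j(s)=2k\sum_rc_r|s-\theta_{jr}|$$
is even. On $[0,1]$, it equals $T_{2k}$ on $[(j-1)/k,j/k]$ and vanishes elsewhere.

Label the first $6kp$ coordinates lexicographically by $(l,i,r)$, with $l\le p$, $i\le k$ and $r\le6$. Let the only nonzero entries of $W$ be
$$W_{(l+1,i,r),(l,j,r')}=H_{ij}c_{r'}/k\qquad(l<p).$$
Then $W$ is strictly lower triangular. Its nonzero blocks are Kronecker products and occupy distinct block rows and columns, so
$$\|W\|\le k^{-1}\sqrt k\,\sqrt6\,\sqrt3\le\varepsilon/6.$$
By (8), the associated regular system has $\kappa(A,b)\le1+\varepsilon$.

Put $t_l=(2k^2)^{1-l}$, and consider the segment
$$u_{1,i,r}=s-\theta_{ir},\qquad u_{l,i,r}=-t_l\theta_{ir}\quad(l\ge2),\qquad0\le s\le1,$$
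with the remaining coordinates zero. Its direction has norm $\sqrt{6k}$. We claim that the solution of $y=u+W|y|$ has the form
$$y_{l,i,r}=t_l(\zeta_{li}-\theta_{ir}),\qquad|\zeta_{li}|=T_{(2k)^{l-1}}(s).$$
This is clear for $l=1$. If it holds for $l$, then, because $\chi_j$ is even,
$$(W|y|)_{l+1,i,r}=t_{l+1}\sum_jH_{ij}\,\chi_j\big(T_{(2k)^{l-1}}(s)\big).$$
At most one summand is nonzero. The sum therefore has absolute value $T_{(2k)^l}(s)$, and it does not depend on $r$. This proves the claim.

The function $f(u)=(6k)^{-1/2}\sum_{j,r}c_r|y_{p,j,r}(u)|$ is of the form $f_d$, with $\|d\|^2\le2\cdot3k/(6k)=1$. On the segment it equals $t_pT_{(2k)^p}(s)/(2k\sqrt{6k})$. Lemma 2.2 yields
$$R(A,b,d)\ge\frac{(2k^2)^{1-p}(2k)^{2p}}{4\cdot2k\cdot6k}=\frac{2^p}{24}.\qquad\square$$

For the upper bound we use a theorem of Wiemeler (2015), stated and reproved in [19, Theorem 2.1]: *a simple polytope of dimension at least three whose two-dimensional faces are all triangles or quadrilaterals is combinatorially a product of simplices.*

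**Lemma 3.2.** *Let $(A,b)$ be regular with $\kappa(A,b)\le1+\varepsilon$, where $0<\varepsilon\le1/100$. Then $F(b)$ is a combinatorial cube. If $a_j^\pm$ are the normals of opposite facets, then*
$$D_\sigma=(A_\sigma+A_{-\sigma})A_\sigma^{-1}\quad\text{satisfies}\quad\|D_\sigma\|\le13\varepsilon\quad\text{for all }\sigma.$$

**Proof.** Since the rows are unit vectors, the singular values of each $A_J$ lie in $[(1+\varepsilon)^{-1},1+\varepsilon]$. Thus $A_JA_J^T$ and its inverse are within $\eta=2.01\varepsilon$ of the identity.

The inverse is the Gram matrix of the edge directions at the vertex, which are the columns of $-A_J^{-1}$. Every angle of every two-dimensional face therefore lies between $80^\circ$ and $100^\circ$. All these faces are quadrilaterals, and so $F(b)$ is a combinatorial cube.

Let $X=A_{-\mathbf e}A_{\mathbf e}^T$. For $P\subseteq\{1,\dots,m\}$, the block $(X_{ij})_{i\in P,\,j\notin P}$ is a block of some $A_\sigma A_\sigma^T-\mathrm{Id}$, so its norm is at most $\eta$. Averaging over all $P$, as in the standard decoupling argument, shows that the off-diagonal part of $X$ has norm at most $4\eta$.

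The vectors $a_i^+$ and $a_i^-$ lie on opposite sides of the hyperplane spanned by the $a_j^+$, $j\ne i$. For each of the two, the vector of inner products with these $a_j^+$ has norm at most $\eta$. Its projection onto the hyperplane thus has norm at most $(1+\varepsilon)\eta$. Hence
$$0\le X_{ii}+1\le2(1+\varepsilon)^2\eta^2\le\eta.$$
Consequently $(A_{\mathbf e}+A_{-\mathbf e})A_{\mathbf e}^T=(A_{\mathbf e}A_{\mathbf e}^T-\mathrm{Id})+(X+\mathrm{Id})$ has norm at most $6\eta$. The matrix $A_\sigma+A_{-\sigma}$ does not depend on $\sigma$, so $\|D_\sigma\|\le6\eta(1+\varepsilon)^2\le13\varepsilon$. □

In this situation, the slacks of a point $A_\sigma^{-1}y$ in the opposite constraints are
$$q_{-\sigma}-A_{-\sigma}A_\sigma^{-1}y=q_{-\sigma}+y-D_\sigma y.\tag{9}$$
We now replace the polytope $F(N\mathbf e)$ underlying (1) by a Minkowski average of random polytopes $F(q)$. Similar averages occur in the fiber polytopes of Billera and Sturmfels (1992). Each wall only needs to be served with a sufficient probability.

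**Lemma 3.3.** *There is an absolute constant $C$ such that $R(m,1+\varepsilon)\le Ce^{C\varepsilon^2m}$ for $0<\varepsilon\le1/100$.*

**Proof.** Use the notation of Lemma 3.2. Let $\|d\|\le1$, $\rho=13\varepsilon$ and $t_j=|d_j^+|+|d_j^-|+\rho$. Take independent nonnegative random variables $\xi_j^\pm$ with $\mathbb P(\xi_j^\pm\ge s)=e^{-s^2}$, and put $q_j^\pm=t_j+\rho\xi_j^\pm$. Since $\mathbb E(\xi_j^\pm)^2=1$,
$$(\mathbb E\|q_\sigma\|^2)^{1/2}\le M:=\sqrt2+2\rho\sqrt m\qquad\text{for every }\sigma.$$
Define
$$g(u)=e^{2M^2}\,\mathbb E\,\delta^*(u\mid F(q)).$$
This function is sublinear. By (4) and $0\in F(q)$, we have $0\le g\le(1+\varepsilon)Me^{2M^2}\|\cdot\|$.

Fix the wall $\tau$ between two sign vectors $\sigma,\sigma'$ that differ in position $i$. The gradient jump $A_\sigma^{-1}d_\sigma-A_{\sigma'}^{-1}d_{\sigma'}$ of $f_d$ equals $\beta A_\sigma^{-1}e_i$. By (9),
$$|\beta|=|d_i^++d_i^--(D_{\sigma'}d_{\sigma'})_i|\le t_i.$$

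Consider the points $z=A_\sigma^{-1}q_\sigma$ and $z'=A_\sigma^{-1}(q_\sigma-t_ie_i)$. We have $0\le q_\sigma-t_ie_i\le q_\sigma$. By (9), both points belong to $F(q)$ on the event
$$q_{-\sigma}\ge\zeta:=\max\{|D_\sigma q_\sigma|,\ |D_\sigma(q_\sigma-t_ie_i)|\},$$
where all operations are coordinatewise. Here $\|\zeta\|^2\le2\rho^2\|q_\sigma\|^2$. Conditional on $q_\sigma$, the event has probability at least
$$\prod_je^{-\zeta_j^2/\rho^2}\ge e^{-2\|q_\sigma\|^2}.$$
By Jensen's inequality, its probability is at least $e^{-2M^2}$.

On this event, $z$ and $z'$ both maximize every $u\in C_\tau$ over $F(q)$. The second difference of $\delta^*(\cdot\mid F(q))$ at $u$ with step $w$ is then at least $|\langle z-z',w\rangle|$. Off the event it is nonnegative. Therefore
$$g(u+w)+g(u-w)-2g(u)\ge t_i\,|\langle A_\sigma^{-1}e_i,w\rangle|\qquad(u\in C_\tau,\ w\in\mathbb R^m).$$
Lemma 2.5 shows that $f_d+g$ is sublinear. The pair with support functions $f_d+g$ and $g$ has radius at most $(1+\varepsilon)(1+Me^{2M^2})\le4e^{3M^2}$. Finally, $M^2\le4+1352\varepsilon^2m$. □

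The remaining estimate combines the folklore construction with a count of normal cones by volume, as in Bonifas et al. (2014).

**Lemma 3.4.** $R(m,\kappa)\le(4\kappa)^m$.

**Proof.** The map $A_J^T/\|A_J\|$ sends the nonnegative part of the unit ball into the intersection of $C_J$ with that ball. Its determinant has absolute value at least $\kappa^{1-m}$. There are thus at most $2^m\kappa^{m-1}$ feasible bases and $m2^{m-1}\kappa^{m-1}$ walls. Apply Lemma 2.5 with $g=\kappa\sum_\tau|\langle\nu_\tau,\cdot\rangle|$. The resulting radius is at most $\kappa+m2^{m-1}\kappa^m$. □

**Theorem 3.5.** *Estimate (3) holds for all $m\ge2$ and $\kappa\ge1$.*

**Proof.** Put $\Phi=1+(\kappa-1)^2$, and note that $R$ is nondecreasing in $\kappa$. For $1\le\kappa\le2$, we have $(\kappa-1)^2/2\le\log\Phi\le(\kappa-1)^2$.

The lower bound for $\kappa\le2$ follows from Lemma 3.1 and $R\ge1/2$. It extends to $2\le\kappa\le576^2$ by monotonicity, with a smaller $c_0$. For larger $\kappa$, Lemma 2.4 gives $R\ge\kappa^{m/4}\ge\Phi^{m/8}$.

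The upper bound for $\kappa\le1.01$ follows from Lemma 3.3, letting $\varepsilon\downarrow0$ when $\kappa=1$. For $\kappa\ge1.01$ it follows from Lemma 3.4, because $\log(4\kappa)/\log\Phi$ is bounded there. □

**Corollary 3.6.** *Let $\varepsilon_m\ge0$. The sequence $R(m,1+\varepsilon_m)$ is bounded if and only if $\varepsilon_m=O(m^{-1/2})$. It is polynomially bounded if and only if $\varepsilon_m=O(\sqrt{\log m/m})$.* □

## 4. Pairs described by the constraint matrix

**Theorem 4.1.** *Let $(A,b)$ be regular with $\kappa(A,b)\le1+1/(100\sqrt m)$. Then (1) is a directional derivative for every $N\ge\|d\|/\sqrt m$. For $N=\|d\|/\sqrt m$, its radius is at most $3\|d\|$.*

**Proof.** Let $q=[d]_\pm+N\mathbf e$, so that $\|q_\sigma\|\le2N\sqrt m$. By Lemma 3.2 and (9), the slacks of $A_\sigma^{-1}q_\sigma$ in the opposite constraints are at least $2N-0.26N\ge0$. By (4), $F(q)$ has support function $f_q$, which is at most $1.01\cdot2N\sqrt m$ on the unit sphere. Lemma 2.1 completes the proof. □

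The order $m^{-1/2}$ in this hypothesis cannot be enlarged.

**Example 4.2.** Let $m\ge3$ and $\theta=2/(m-1)$. Normalize the rows of the system
$$|z_j|\le1\quad(j<m),\qquad|z_m|-\theta\sum_{j<m}z_j\le3.$$
This is a regular system defining a combinatorial cube. Its rows have the form (7) with $\omega=2/\sqrt{m-1}$, so $\kappa(A,b)\le1+12/\sqrt{m-1}$ for $m\ge13$.

Let $d$ be the coordinate vector of the constraint $-z_1\le1$, and let $u=-\theta\sum_{j<m}e_j$. Then $f_d(u)=\theta$. In both sets of (1), the last two constraints read
$$|z_m|+\langle u,z\rangle\le N\sqrt{1+\omega^2}.$$
The other constraints allow $\langle u,z\rangle$ to reach $2N$, and $\sqrt{1+\omega^2}<2$. Both support functions therefore equal $N\sqrt{1+\omega^2}$ at $u$. Hence (1) is not a derivative for any $N>0$.

Thus the formula in [18, Theorem 2.9] needs an additional hypothesis when $m\ge3$. The differentiability asserted there is correct, since $[F(Nb+d),F(Nb)]$ works for large $N$. We next show that no repair of this form admits a bound in terms of $m$ and $\kappa$.

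**Lemma 4.3.** *Let $(A,b)$ be regular, let every $m$ rows of $A$ be independent, and let $f_d$ have a nonzero gradient jump at every wall. If $[K,L]=[F(p),F(q)]$ is a directional derivative, then both support functions are linear on the cones of $\Sigma$.*

**Proof.** Exactly $m-1$ constraints are active in the relative interior of an edge of $K$, $L$ or $F(b)$. Let $\mathcal K$, $\mathcal L$ and $\mathcal P$ be the respective families of these index sets. We write $C_I$ for the cone generated by any set $I$ of rows.

Different sets of $m-1$ rows span different hyperplanes. At a generic point of $C_I$, with $|I|=m-1$, the functions $\delta^*(\cdot\mid K)$, $\delta^*(\cdot\mid L)$ and $f_d$ are therefore nondifferentiable exactly when $I$ belongs to $\mathcal K$, $\mathcal L$ and $\mathcal P$, respectively. By Lemma 2.1, no $I$ belongs to exactly one of the three families.

Suppose that $I\in(\mathcal K\cup\mathcal L)\setminus\mathcal P$. Then $I\in\mathcal K\cap\mathcal L$. Each $\tau\in\mathcal P$ belongs to $\mathcal K$ or to $\mathcal L$, so $C_I$ and $C_\tau$ are distinct cones of equal dimension in one normal fan. Hence the relative interior of $C_I$ meets no wall of $\Sigma$, and $C_I$ lies in a single cone $C_J$ of $\Sigma$. This forces $I\subset J$ and so $I\in\mathcal P$, a contradiction.

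Thus $\mathcal K\cup\mathcal L\subseteq\mathcal P$, which proves the lemma. □

**Theorem 4.4.** *For every $m\ge3$ and $M\ge1$, there are a regular system with $n=2m$ and $\kappa(A,b)\le1+11/\sqrt m$, and a vector $d$ with $\|d\|\le1$, such that every directional derivative of the form $[F(p),F(q)]$ has radius greater than $M$. The same data have a directional derivative whose radius is bounded by an absolute constant.*

**Proof.** The last assertion follows from (3).

Let $k$ be the largest power of three with $k\le m$. Let $Q_{ij}=\chi(i-j)$, where $\chi$ is the quadratic character of the field with $k$ elements. This matrix has zero diagonal and $(k-1)/2$ entries of each sign in each row, and $QQ^T=k\,\mathrm{Id}-\mathbf e\mathbf e^T$ (Paley (1933)). Choose
$$0<\delta<\frac1{2kM},\qquad\alpha=\frac{1-\delta}{k-1},\qquad\theta=\frac\alpha{1+\alpha}<\frac1k.$$
Let $A$ have the rows (7), where $W$ is $\theta Q$ padded with zeros. Then $\|W\|<k^{-1/2}$. By (8), every $A_\sigma$ has condition number less than $1+11/\sqrt m$.

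Below, $i$ and $j$ range over $1,\dots,k$. Since $Q\mathbf e=0$,
$$\sum_{j\ne i}(-Q_{ji}e_j-\theta Qe_j)=-(1-\theta)Qe_i.$$
The normalizing factors of these rows are equal, and $\alpha(1-\theta)=\theta$. Hence
$$a_i^++a_i^-=2\alpha\sum_{j\ne i}a_j^{-Q_{ji}}.\tag{10}$$

The set $F(\mathbf e)$ is bounded because $\|W\|<1$. On it, (10) gives $\langle a_i^++a_i^-,z\rangle\le2(1-\delta)$. So two paired constraints are never active together, and the same is clear for the last $m-k$ pairs. Every vertex therefore has exactly one active constraint from each pair, and moving along an edge reverses the corresponding sign. Thus $(A,\mathbf e)$ is regular, and all sign vectors are feasible bases.

By (10), the linear forms
$$\ell_i(q)=q_i^++q_i^--2\alpha\sum_{j\ne i}q_j^{-Q_{ji}}=f_q(a_i^+)+f_q(a_i^-)-f_q(a_i^++a_i^-)$$
are nonnegative whenever $f_q$ is convex. Counting signs in the rows of $Q$ gives
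$$\sum_i\ell_i(q)=\delta\sum_j(q_j^++q_j^-).$$
Let $d_1^+=-1$ and let all other entries of $d$ vanish, so that $\ell_1(d)=-1$. If $f_q$ and $f_{q+d}$ are both convex, then
$$1\le\ell_1(q)\le\sum_i\ell_i(q)\le2k\delta\|q\|_\infty,\qquad\text{and so}\qquad\|q\|_\infty>M.\tag{11}$$

Choose generic $(A^t,d^t)\to(A,d)$, with unit rows and $\|d^t\|\le1$. For large $t$, the system $(A^t,\mathbf e)$ is regular with the same feasible bases, satisfies the required bound on $\kappa$, and meets the hypotheses of Lemma 4.3.

Suppose that each of these systems has a derivative of the stated form with radius at most $M$. Let $q^t$ list the values of its second support function at the rows of $A^t$. Then $\|q^t\|_\infty\le M$. By Lemma 4.3, the two support functions are $f_{q^t+d^t}$ and $f_{q^t}$, formed for $A^t$.

Convexity of $f_q$ is equivalent to $AA_\sigma^{-1}q_\sigma\le q$ for all $\sigma$, and this condition is preserved under limits. A limit point of $q^t$ therefore contradicts (11). □

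## 5. Application to linear programming

Consider the program
$$\min\{c^Tz\mid Az\le h(x)\},\qquad c\ne0,$$
with solution set $S(x)$. Besides AM1–AM3, Xia, Wang and Zhang assume the following.

**AM4** $S(x)$ contains more than one point.

For small $\alpha\ge0$, the vertices of $S(x+\alpha v)$ are the points $A_J^{-1}h_J(x+\alpha v)$ with $-c\in C_J$. Hence the Hausdorff distance satisfies
$$\rho_H(S(x+\alpha v),S(x))\le\Lambda(A,b)\,\|h(x+\alpha v)-h(x)\|.\tag{12}$$
Define $R_{LP}(m,\kappa)$ as in Definition 1.2, with $S$ in place of $G$ and with the supremum also taken over all $c\ne0$ for which AM4 holds.

**Theorem 5.1.** *For $m\ge3$ and $\kappa\ge1$,*
$$R(m-1,\kappa)\le R_{LP}(m,\kappa)\le R(m,\kappa).$$
*Thus (3) holds for $R_{LP}$, with other constants. For $0<\varepsilon\le1$, there is a program with $2m$ constraints and $\|d\|\le1$, satisfying AM1–AM4, for which the constant in (12) is at most $1+\varepsilon$ and every directional derivative of $S$ has radius at least $\frac1{48}2^{\varepsilon^2(m-1)/8000}$.*

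**Proof.** For $b'$ near $b$, the optimal face of $F(b')$ has support function $f_{b'}'(-c;\cdot)$, which is linear in $b'$. The derivative of $S$ thus corresponds to $f_d'(-c;\cdot)$. If $[K,L]$ is a derivative of $G$, the faces of $K$ and $L$ that minimize $c$ form a derivative of $S$. This gives the upper bound.

Conversely, take a regular system in $\mathbb R^{m-1}$ with mapping $G_0$. Add the unperturbed constraints $0\le z_m\le1$ and minimize $z_m$. The condition number is unchanged, AM4 holds, and $S=G_0\times\{0\}$. Projecting a derivative of $S$ onto $\mathbb R^{m-1}$ gives a derivative of $G_0$ of no larger radius. This gives the lower bound, and Lemma 3.1 gives the last assertion. □

**Remark 5.2.** Like the refined constant of [18], $\Lambda$ and $\kappa$ involve only constraints that are active together. The constant of Li (1994), in the form used in [18], is the maximum $\Gamma(A)$ of $\|A_J^{-1}\|$ over all nonsingular $m\times m$ submatrices. Since $\Lambda\le\Gamma$, Theorem 2.8 gives $R(A,b,d)\le(4m)^{3m/2}\Gamma^{(m+1)/2}\|d\|$. Our lower-bound examples may have large $\Gamma$, and we do not claim that this exponent is sharp for $\Gamma$. A Klee–Minty cube does, however, exclude every bound polynomial in $m$ and $\Gamma$.

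**Theorem 5.3.** *For every $m\ge2$, there are a regular system with $n=2m$ and $\Gamma(A)\le\sqrt2\,m$, and a unit vector $d$, such that $R(A,b,d)\ge2^m/6$.*

**Proof.** Use Lemma 2.3 and (7), with $We_j=e_{j+1}$ for $j<m$ and $We_m=0$. Take $f_d(u)=|y_m(u)|/\sqrt2$, so that $\|d\|=1$. On the segment $u_1=s-\frac12$, $u_j=-2^{-j}$ for $j\ge2$, induction gives $|y_j|=2^{-j}(1-T_{2^j}(s))$. Lemma 2.2 yields $R(A,b,d)\ge2^m/(4\sqrt2)$.

Before normalization, a nonsingular subsystem consists of equations $\pm z_j-z_{j+1}=\beta$ and possibly one equation $\pm z_m=\beta$. It splits into square subsystems on intervals of linked variables. Each of these contains either both equations for one index $j$, or the equation for $z_m$.

The variables in those equations are $\pm\beta$ or $(\pm\beta\pm\beta')/2$. The others are found successively along the interval, and each step adds one new right-hand side with coefficient $\pm1$. All entries of the inverse thus have absolute value at most $1$, so its norm is at most $m$. Normalizing the rows multiplies this bound by at most $\sqrt2$. □
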